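# One finite-dimensional linear boundary controller stabilizes $\partial_tz=\Delta z+f(z)$ for all $L$-Lipschitz $f$ with $f(0)=0$ on a smooth multidimensional domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the semilinear heat equation on a smooth bounded connected domain in $\mathbb R^d$, $d\ge2$, with Dirichlet actuators and flux sensors on an arbitrary open piece of the boundary. The reaction term $f(z)$ is unknown, does not depend on $x$ or $t$, and vanishes at zero. For every Lipschitz bound $L$ and every rate $\omega$, we prove that a single finite-dimensional linear time-invariant output feedback globally stabilizes all such equations at rate $\omega$. First, an observer and a predictive controller are built from linear systems and pointwise evaluations of $f$. These are then reduced to finitely many evaluations. Finally, the plant itself is made to perform the evaluations near small boundary probes, which leaves a linear controller. The statement fails for an interval controlled and observed at one end, and for nonlocal reaction terms. No bound on the size of the controller is obtained.

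## 1. Introduction

### 1.1. Background

Boundary stabilization of parabolic equations by finite-dimensional controllers is well developed for linear plants, also in several space dimensions [15]. For semilinear plants, a feedback designed for the linearization gives local stability; see Barbu [2], Munteanu [18], and Xiang et al. [23].

Global stability is harder, even when the nonlinearity is globally Lipschitz. In one dimension it was obtained by Karafyllis and Krstic [11], Katz and Fridman [12, 13], Lhachemi and Prieur [16], and Selivanov and Fridman [21]. Wang and Fridman [22] treated higher dimensions, using a finite-dimensional observer that contains the nonlinearity. Several of these works allow the nonlinearity to depend on $x$ or $t$, but its size is limited by a small-gain condition or a matrix inequality. Karafyllis and Krstic also showed that boundary feedback cannot make the gain from a distributed input to the state arbitrarily small. Thus a direct small-gain argument cannot reach large Lipschitz constants.

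Liu et al. [17] posed the problem for a reaction term $f(z)$ with arbitrary Lipschitz constant on a general domain, and announced a solution for $d\le3$. They combine a linear modal feedback with an infinite-dimensional observer that contains $f$ and reads the state on interior interfaces. Their state feedback argument, however, uses $f$ only through its Lipschitz bound in $L^2(\Omega)$. It would therefore also cover the nonlocal example in Section 4.2, which no boundary control stabilizes. We regard the problem as unsettled by that argument, and we use none of its results.

This paper solves the problem for every $d\ge2$. The controller is linear and finite-dimensional, uses boundary measurements only, and does not depend on $f$.

### 1.2. Problem formulation

Let $\Omega\subset\mathbb R^d$ be a bounded connected open set with $C^\infty$ boundary, and let $\varGamma_1\subset\partial\Omega$ be nonempty and relatively open. Consider
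$$
\begin{cases}
\partial_tz=\Delta z+f(z)+r_1, & t>0,\ x\in\Omega,\\
z=\sum_{j=1}^m u_j(t)g_j(x), & t>0,\ x\in\partial\Omega,\\
z(x,0)=z^0(x), & x\in\Omega,
\end{cases}\tag{1.1}
$$
where $g_j\in C_c^\infty(\varGamma_1)$. The measurements are the collocated fluxes
$$
y_j(t)=\int_{\varGamma_1}g_j\,\partial_{\mathbf n}z+r_{2,j}(t),\qquad j=1,\dots,m. \tag{1.2}
$$
Here $r=(r_1,r_2)$ is a disturbance. Of the reaction term we know only that it belongs to
$$
\mathcal F_L=\{f:\mathbb R\to\mathbb R:\ f(0)=0,\ |f(a)-f(b)|\le L|a-b|\ \text{for all }a,b\}.
$$
We look for a controller
$$
\dot\xi=\mathbf A\xi+\mathbf By,\qquad u=\mathbf C\xi,\qquad \xi(0)=\xi^0\in\mathbb R^{n_c}. \tag{1.3}
$$

**Theorem 1.** *Let $d\ge2$, $L>0$ and $\omega>0$. There exist $g_1,\dots,g_m\in C_c^\infty(\varGamma_1)$, real matrices $\mathbf A,\mathbf B,\mathbf C$ and a constant $M$, all depending only on $\Omega,\varGamma_1,L,\omega$, with the following property. For every $f\in\mathcal F_L$, every $(z^0,\xi^0)\in L^2(\Omega)\times\mathbb R^{n_c}$ and every $r\in L^2_{\rm loc}([0,\infty);L^2(\Omega)\times\mathbb R^m)$, the closed loop (1.1)–(1.3) has a unique global mild solution, and for all $t\ge0$,*
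$$
|z(t)|_{L^2}^2+|\xi(t)|^2\le Me^{-2\omega t}\big(|z^0|_{L^2}^2+|\xi^0|^2\big)+M\int_0^te^{-2\omega(t-s)}|r(s)|^2\,ds. \tag{1.4}
$$

Mild solutions refer to the usual lifted equation, written out in (3.5).

### 1.3. Novelties and Contributions

1. For reaction terms $f(z)$ and $d\ge2$, Theorem 1 places no restriction on the Lipschitz bound, the decay rate, or the size and position of $\varGamma_1$. In contrast with [17, 22], the controller needs no model of $f$.
2. We construct a time-invariant observer and predictor in which $f$ appears only through pointwise evaluation. Their linear parts depend on $L$ but not on $f$.
3. We show that a linear controller can obtain the value $f(c(t))$, for a signal $c(t)$ of its own, by applying a small boundary probe and reading the flux. This turns the nonlinear design into a linear one.

The same controller, applied to each component separately, stabilizes reaction–diffusion systems with equal diffusivities and any number of species (Corollary 11).

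Several ingredients come from earlier work. Carleman weights were used to make a Lipschitz term contractive in open-loop control [5, 8], and a similar device is used in reconstruction [3]. A weight that does not degenerate at one end of the time interval appears in [1]. Revising a plan while executing it is the idea of real-time iteration [4], and placing a copy of the uncertainty in the controller is the idea of gain scheduling [19]. Concentrated oscillating boundary data [14], and the recovery of a semilinear term from boundary data [10], come from inverse problems. The last step uses the Youla parametrization [24].

### 1.4. Organization

Section 2 constructs the observer and the boundary probes. Section 3 constructs the predictor and proves Theorem 1. Section 4 treats systems and gives two counterexamples. Section 5 concludes.

### 1.5. Notation

Put $H=L^2(\Omega)$ and $Y=L^2(\partial\Omega)$. Let $\mathscr A=-\Delta$ with domain $H^2\cap H_0^1$, and let $\mathscr D$ be harmonic extension from $\partial\Omega$. Norms of vectors and of static operators are written $|\cdot|$. The transpose with respect to unweighted bilinear $L^2$ pairings is written $\top$.

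A *signal* is a locally square-integrable function of $t\ge0$ with values in a Hilbert space, extended by zero to $t<0$. We set
$$
\|v\|^2=\int_0^\tau e^{2\omega t}|v(t)|^2dt.
$$
The horizon $\tau<\infty$ is arbitrary. No constant depends on $\tau$, on the signals, or on the choice of the nonlinearity within its class.

Let $\mathbb C_\omega=\{\operatorname{Re}\lambda\ge-\omega\}$. Let $\mathcal B$ be the class of real causal time-invariant operators whose transfer function $T(\lambda)$ is bounded and norm-continuous on $\mathbb C_\omega$, and analytic in its interior. Then $\|Tv\|\le\|T\|\|v\|$, where $\|T\|=\sup_{\mathbb C_\omega}|T(\lambda)|$. Let $\mathcal K\subset\mathcal B$ consist of those $T$ for which $T(\lambda)$ is compact and $|T(\lambda)|\to0$ as $\lambda\to\infty$. The class $\mathcal K$ is stable under composition with elements of $\mathcal B$ on either side.

A *filter* is an operator with transfer function $C_0(\lambda-A_0)^{-1}B_0$, where $A_0$ is a matrix with no eigenvalue in $\mathbb C_\omega$ and $B_0,C_0$ are bounded. Its *input vectors* represent the components of $B_0$, and its *output vectors* are the columns of $C_0$. Sums and products of filters are filters. For $\beta>0$, the scalar filter $\rho_\beta(\lambda)=\beta/(\lambda+\omega+\beta)$ satisfies
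$$
\|\rho_\beta\|\le1,\qquad\|1-\rho_\beta\|\le1,\qquad\rho_\beta(\partial_t+\omega)=\beta(1-\rho_\beta).
$$

## 2. State Estimation

### 2.1. Preliminaries

Set $F(a)=f(a)+\omega a$ and $\Lambda=L+\omega$, so that $F\in\mathcal F_\Lambda$. The undisturbed equation becomes $(\partial_t-\Delta+\omega)z=w$ with $w=F(z)$. For zero initial state and Dirichlet datum $U$, the solution of this linear equation is $z=Gw+PU$, where
$$
G(\lambda)=(\lambda+\omega+\mathscr A)^{-1},\qquad N(\lambda)=\partial_{\mathbf n}G(\lambda),\qquad P(\lambda)=-N(\lambda)^\top. \tag{2.1}
$$
The trace inequality $|\partial_{\mathbf n}p|_Y\le C|p|_H^{1/4}|\mathscr Ap|_H^{3/4}$ gives $|N(\lambda)|\le C(1+|\lambda|)^{-1/4}$. Together with compactness of the Sobolev embeddings, this shows that $G,N,P\in\mathcal K$. If $U$ is $H^1$ in time, takes values in a finite-dimensional space of smooth functions, and $U(0)=0$, then
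$$
PU=\mathscr DU-G(\partial_t+\omega)\mathscr DU. \tag{2.2}
$$

The signal $Nw$ is the total flux minus the known flux of $PU$. We treat it as available until the last step of Section 3.3.

Fix a nonempty open $\varGamma\subset\varGamma_1$ with $\varGamma_1\setminus\overline\varGamma\ne\emptyset$, and write $N_\varGamma$ for the restriction of $N$ to $\varGamma$. Put
$$
Q=(0,1)\times\Omega,\qquad\Sigma=(0,1)\times\varGamma,\qquad\mathscr L^*=-\partial_\theta-\Delta+\omega,
$$
and $\mathcal W=H^1(0,1;H)\cap L^2(0,1;H^2\cap H_0^1)$. We use the following form of the Carleman estimate of Fursikov and Imanuvilov.

**Proposition 2** ([6, 9]). *Let $\ell(\theta)=1/(\theta(1-\theta))$. There are a positive $\alpha\in C^2(\overline\Omega)$ and constants $s_0,C_0$ such that, for $s\ge s_0$, $\sigma_0=e^{-s\ell\alpha}$ and $\phi\in\mathcal W$,*
$$
s^{3/2}|\ell^{3/2}\sigma_0\phi|_{L^2(Q)}\le C_0|\sigma_0\mathscr L^*\phi|_{L^2(Q)}+C_s|\partial_{\mathbf n}\phi|_{L^2(\Sigma)}, \tag{2.3}
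$$
*where $C_s$ may depend on $s$.*

For a weight $\sigma$ on $Q$, let $E_-=L^2(Q,\sigma^2)$, and let $E_+=L^2(Q,\sigma^{-2})$ be its dual.

**Lemma 3.** *There are a bounded positive continuous weight $\sigma$, with $\partial_\theta\log\sigma\le c_\sigma$ for some $c_\sigma\ge0$, and compact operators*
$$
O_1:E_-\to E_-,\quad O_2:L^2(\Sigma)\to E_-,\quad O_3:E_-\to H,\quad O_4:L^2(\Sigma)\to H,
$$
*such that $|O_1|\le1/(8\Lambda)$ and, for all $\phi\in\mathcal W$,*
$$
\phi=O_1\mathscr L^*\phi+O_2\partial_{\mathbf n}\phi,\qquad\phi(0)=O_3\mathscr L^*\phi+O_4\partial_{\mathbf n}\phi. \tag{2.4}
$$

*Proof.* Let $\chi(\theta)$ be a smooth cutoff equal to $1$ on $[0,\frac14]$ and to $0$ on $[\frac12,1]$. Given $s$ and $\kappa\ge1$, choose $\eta_0>0$ with $\eta_0e^{\kappa\theta}|\chi'|\le\sigma_0$. Define
$$
\sigma_1=\eta_0e^{\kappa\theta}\chi,\qquad\sigma^2=\sigma_0^2+\sigma_1^2.
$$
On $[0,\frac12]$, the weight $\sigma$ is bounded below and has a bounded derivative. On $[\frac12,1)$ it is nonincreasing. This gives $c_\sigma$.

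Write $g=\mathscr L^*\phi$. The function $\varphi=\sigma_1\phi$ vanishes at $\theta=1$ and solves $(\mathscr L^*+\kappa)\varphi=\sigma_1g-\eta_0e^{\kappa\theta}\chi'\phi$. Hence, with unmarked norms in $L^2(Q)$,
$$
\tfrac12|\varphi(0)|_H^2+\kappa|\varphi|^2\le(|\sigma_1g|+|\sigma_0\phi|)\,|\varphi|.
$$
Fix $s$ and $\kappa$ large. This inequality and (2.3) give, for some $C_*>0$,
$$
|\phi|_{E_-}\le\frac1{8\Lambda}\Big(|g|_{E_-}^2+C_*|\partial_{\mathbf n}\phi|_{L^2(\Sigma)}^2\Big)^{1/2}.
$$
They also bound $|\phi(0)|_H$ by a constant times the right-hand side. Give $E_-\oplus L^2(\Sigma)$ the Hilbert norm appearing there. The map $(g,\partial_{\mathbf n}\phi)\mapsto(\phi,\phi(0))$ is then well defined and bounded on a subspace. Extend it by continuity to the closure, and by zero on the orthogonal complement. Its four blocks are the $O_j$.

To prove compactness, let $(g_k,\partial_{\mathbf n}\phi_k)$ be bounded. For each small $\delta>0$, both $\phi_k$ and $g_k$ are bounded in $L^2((0,1-\delta)\times\Omega)$. A cutoff in $\theta$ and parabolic regularity bound $\phi_k$ in the norm of $\mathcal W$ on $(0,1-2\delta)$. So $\phi_k$ is precompact in $L^2$ there, and $\phi_k(0)$ is precompact in $H$. Finally, (2.3) gives $\int_{1-2\delta}^1\int_\Omega\sigma^2\phi_k^2\le C\delta^3$. ∎

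The variable $\theta$ will denote age in the observer and lead time in the predictor. For $\mu\ge0$, define
$$
\begin{aligned}
(\mathcal J_\mu b)(t,\theta)&=\int_0^\theta e^{-\mu s}b(t-s,\theta-s)\,ds,&(\mathcal H_\mu w)(t,\theta)&=e^{-\mu\theta}w(t-\theta),\\
(\mathcal I_\mu b)(t,\theta)&=\int_0^{1-\theta}e^{-\mu s}b(t-s,\theta+s)\,ds,&(\mathcal T_\mu b)(t)&=\int_0^1e^{-\mu s}b(t-s,s)\,ds.
\end{aligned}
$$
We regard these as operators $\mathcal J_\mu:E_-\to E_-$, $\mathcal H_\mu:H\to E_-$, $\mathcal I_\mu:E_+\to E_+$ and $\mathcal T_\mu:E_+\to H$. We also use $\mathcal H_0$ and $\mathcal T_0$ between $L^2(\varGamma)$ and $L^2(\Sigma)$. Their transfer functions satisfy $\mathcal I_\mu=\mathcal J_\mu^\top$ and $\mathcal T_\mu=\mathcal H_\mu^\top$.

The left shift by $s$ has norm at most $e^{c_\sigma s}$ on $E_+$, and $\sigma$ is bounded. So all four operators belong to $\mathcal B$, and for $\mu\ge2(\omega+c_\sigma)$,
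$$
\mu\|\mathcal I_\mu\|=\mu\|\mathcal J_\mu\|\le2,\qquad\|\mathcal T_\mu\|=\|\mathcal H_\mu\|\le C\mu^{-1/2}. \tag{2.5}
$$
By the Riemann–Lebesgue lemma, $\mathcal I_\mu(\lambda)$ and $\mathcal T_\mu(\lambda)$ tend strongly to zero as $\lambda\to\infty$ in $\mathbb C_\omega$. Consequently, for $j=1,3$, the operators $\mathcal I_\mu O_j^\top$, $\mathcal T_\mu O_j^\top$ and their transposes $O_j\mathcal J_\mu$, $O_j\mathcal H_\mu$ belong to $\mathcal K$.

Fubini's theorem gives
$$
\mathcal H_0-\mathcal H_\mu=\mu\mathcal J_\mu\mathcal H_0,\qquad
\mathcal I_0-\mathcal I_\mu=\mu\mathcal I_\mu\mathcal I_0,\qquad
\mathcal T_0-\mathcal T_\mu=\mu\mathcal T_\mu\mathcal I_0=\mu\mathcal T_0\mathcal I_\mu. \tag{2.6}
$$
Applying (2.4) to $\phi(\theta)=(Gw)(t-\theta)$, we also obtain
$$
\mathcal H_0G=O_1\mathcal H_0+O_2\mathcal H_0N_\varGamma,\qquad G=O_3\mathcal H_0+O_4\mathcal H_0N_\varGamma. \tag{2.7}
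$$

### 2.2. Observer Design

Let $u$ be an $L^2(\varGamma)$-valued control. The linear part of the observer has two further inputs, $\hat w$ in $H$ and $\hat\Phi$ in $E_-$, and is given by
$$
\begin{cases}
\hat W=\mu\mathcal J_\mu\hat\Phi+\mathcal H_\mu\hat w,\\
\hat Z=O_1\hat W+O_2\mathcal H_0N_\varGamma w+\mathcal H_0Pu,\\
\hat z=O_3\hat W+O_4\mathcal H_0N_\varGamma w+Pu.
\end{cases}\tag{2.8}
$$
Here $\hat W(t,\theta)$ and $\hat Z(t,\theta)$ estimate the reaction and the state at time $t-\theta$, and $\hat z$ estimates the present state.

Ideally we would impose $\hat w=F(\hat z)$ and $\hat\Phi=F(\hat Z)$. These relations will hold only approximately, so we estimate the error in terms of their residuals.

**Theorem 4.** *Fix a sufficiently large $\mu$. For all $F\in\mathcal F_\Lambda$ and all signals $w,u,\hat w,\hat\Phi$, put $\bar z=Gw+Pu$ and*
$$
\nu_1=\|w-F(\bar z)\|+\|\hat w-F(\hat z)\|+\|\hat\Phi-F(\hat Z)\|.
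$$
*Then $\|\hat w-w\|+\|\hat\Phi-\mathcal H_0w\|\le C\nu_1$.*

*Proof.* Let $\mathcal E=\hat W-\mathcal H_0w$. By (2.7),
$$
\hat Z-\mathcal H_0\bar z=O_1\mathcal E,\qquad\hat z-\bar z=O_3\mathcal E.
$$
Since $F$ commutes with $\mathcal H_0$, it follows that
$$
\|\hat\Phi-\mathcal H_0w\|\le\tfrac18\|\mathcal E\|+C\nu_1,\qquad\|\hat w-w\|\le\Lambda|O_3|\|\mathcal E\|+\nu_1.
$$
By (2.6), $\mathcal E=\mu\mathcal J_\mu(\hat\Phi-\mathcal H_0w)+\mathcal H_\mu(\hat w-w)$. Hence (2.5) gives
$$
\|\mathcal E\|\le\big(\tfrac14+C\mu^{-1/2}\big)\|\mathcal E\|+C\nu_1,
$$
with $C$ independent of $\mu$. For large $\mu$ the first term on the right is absorbed. ∎

### 2.3. Sensor Placement Strategy for Evaluating the Reaction Term

We now show how to read values of $F$ from the boundary. Each probe consists of a plateau and a much narrower ripple. The flux tested against the ripple gives an averaged slope of $F$ near the height of the plateau. Summing over many heights recovers $F$.

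**Lemma 5.** *Let $d\ge2$. There is a nonzero $\psi_*\in L^1(\mathbb R^d)$, with $|\psi_*|\le1$ and $\int\psi_*=0$, that has the following property. For each $x_0\in\partial\Omega$ and all small $\epsilon>0$, there is $h_\epsilon\in C^\infty(\partial\Omega)$ supported in $B(x_0,\epsilon)$ such that $\psi_\epsilon=\mathscr Dh_\epsilon$, extended by zero outside $\Omega$, satisfies*
$$
|\psi_\epsilon(x)|\le\min\Big\{2,\ C\Big(\frac\epsilon{|x-x_0|}\Big)^{d+1}\Big\},\qquad
\psi_\epsilon(x_0+\epsilon\mathcal R\,\cdot)\to\psi_*\ \text{ in }L^1(\mathbb R^d)
$$
*as $\epsilon\to0$. Here $\mathcal R$ is an orthogonal matrix depending on $x_0$.*

*Proof.* Take a radial $\zeta\in C_c^\infty(B(0,1))$, normalized so that $h_*(x')=\Delta_{x'}\zeta(x',0)$ has supremum norm $1$. Let $\psi_*$ be the Poisson extension of $h_*$ to the upper half-space, and zero below it. Set
$$
h_\epsilon=\epsilon^2\Delta_{\partial\Omega}\big[\zeta((\cdot-x_0)/\epsilon)\big].
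$$
Let $\mathcal R$ map the last coordinate vector to the inward normal at $x_0$. After rescaling, the domain converges locally smoothly to the half-space, and $h_\epsilon$ converges smoothly to $h_*$. The maximum principle gives $|\psi_\epsilon|\le2$ for small $\epsilon$. Schauder estimates, and uniqueness of bounded harmonic functions with given boundary values in the half-space, give almost everywhere convergence to $\psi_*$.

The Green function of $\Omega$ is bounded by $C\operatorname{dist}(y,\partial\Omega)|x-y|^{1-d}$ (see [7, Chapter 4]). Boundary Schauder estimates on $B(y,|x-y|/2)\cap\Omega$ therefore show that the Poisson kernel $\mathsf P$ satisfies
$$
|\Delta_{\partial\Omega,y}\mathsf P(x,y)|\le C|x-y|^{-d-1}.
$$
Integration by parts on $\partial\Omega$ gives the decay bound for $|x-x_0|\ge2\epsilon$. Convergence in $L^1$ follows by domination. Finally, the integral of $\psi_*$ over each horizontal hyperplane in the half-space equals $\int h_*=0$. ∎

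**Theorem 6.** *Let $d\ge2$, $n\in\mathbb N$ and $\eta>0$. Let $\varGamma'\subset\partial\Omega$ be nonempty and open, and let $\mathcal U\subset C^\infty(\partial\Omega)$ be a finite-dimensional space of functions vanishing on $\varGamma'$. There exist $\gamma_1,\dots,\gamma_n\in C_c^\infty(\varGamma')$ with $|\gamma_i|\le3$, a filter $S:Y\to\mathbb R^n$ with input vectors in $C_c^\infty(\varGamma')$, and a constant $C_\eta$, such that the following holds.*

*Let $F\in\mathcal F_\Lambda$ and let $w$ be an $H$-valued signal. Let $u$ and $c$ be locally $H^1$ signals in $\mathcal U$ and $\mathbb R^n$ that vanish at $t=0$. Put*
$$
z=Gw+P\Big(u+\sum_ic_i\gamma_i\Big),\qquad\mathcal M=\|w\|+\|u\|+\|\dot u\|+\|c\|+\|\dot c\|.
$$
*Then, with $F$ acting on each component of $c$,*
$$
\|SNw-F(c)\|\le\eta\mathcal M+C_\eta\|w-F(z)\|. \tag{2.9}
$$

*Proof.* **Step 1: a formula for $F$.** Let $\vartheta=\int\psi_*^2$. For $0<\delta\le1$ and $l\in\mathbb N$, define
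$$
\tilde F(a)=\frac1{l\delta\vartheta}\sum_{k=1}^l\int_{\mathbb R^d}\psi_*\,F\Big(a\big(\tfrac kl+\delta\psi_*\big)\Big)dx.
$$
The function $I(s)=\int_0^1F(a(s'+s))\,ds'$ satisfies
$$
I(s)-I(0)=\int_0^s\big[F(a+as')-F(as')\big]ds',\qquad|I(s)-I(0)-sF(a)|\le\Lambda|a|s^2. \tag{2.10}
$$
The Riemann sum $l^{-1}\sum_kF(a(k/l+s))$ differs from $I(s)$ by at most $\Lambda|a|/l$. Since $\int\psi_*=0$ and $|\psi_*|\le1$, we obtain
$$
|\tilde F(a)-F(a)|\le\Lambda|a|\Big(\delta+\frac{|\psi_*|_{L^1}}{\vartheta l\delta}\Big).
$$
Moreover,
$$
\|(1-\rho_\beta)F(c)\|\le\beta^{-1}\Lambda(\|\dot c\|+\omega\|c\|).
$$
We can therefore fix $\delta$, then $l$, and then $\beta$, so that $\|\rho_\beta\tilde F(c)-F(c)\|\le\eta\mathcal M/2$.

**Step 2: the probes.** Choose distinct points $x_{ik}\in\varGamma'$, for $i\le n$ and $k\le l$. Choose $\chi_{ik}\in C_c^\infty(\varGamma')$ with disjoint supports, $0\le\chi_{ik}\le1$ and $\chi_{ik}(x_{ik})=1$. Let $h_{ik}$ and $\psi_{ik}$ be the functions of Lemma 5 at $x_{ik}$, with a common small $\epsilon$. Set
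$$
\gamma_i=\sum_{k=1}^l\Big(\frac kl\chi_{ik}+\delta h_{ik}\Big),\qquad
(Sy)_i=-\frac{\epsilon^{-d}}{l\delta\vartheta}\,\rho_\beta\sum_{k=1}^l\int_{\partial\Omega}h_{ik}\,y.
$$
For small $\epsilon$, these functions have the required supports, and $|\gamma_i|\le3$. Below, $C$ is independent of $\epsilon$.

**Step 3: the state near a probe.** For an $H$-valued signal $g$, write
$$
[g](x)=\Big(\int_0^\tau e^{2\omega t}|g(x,t)|^2dt\Big)^{1/2}.
$$
Then $|[g]|_H=\|g\|$. Positivity of the heat kernel and Minkowski's inequality give the pointwise bound $[Gg]\le\mathscr A^{-1}[g]$.

Put $U=u+\sum c_i\gamma_i$, $g_0=(\partial_t+\omega)\mathscr DU$ and $\nu=w-F(z)$. The maximum principle gives $[\mathscr DU]+[g_0]\le C\mathcal M$. By (2.2), $z=\mathscr DU+G(w-g_0)$. Therefore
$$
[w]\le\Lambda\mathscr A^{-1}[w]+C\mathcal M+[\nu].
$$
Iterate this inequality $j$ times, where $j>d/4$. The operator $\mathscr A^{-j}$ is bounded from $H$ to $L^\infty$, and $\mathscr A^{-1}$ is positive and bounded on both spaces. Thus $[w]\le C\mathcal M+\Xi$. Here and below, $\Xi$ denotes a nonnegative function with $|\Xi|_H\le C\|\nu\|$. Since $\mathscr A^{-1}1\le C\operatorname{dist}(\cdot,\partial\Omega)$, we get
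$$
[Gw]+[z-\mathscr DU]\le C\mathcal M\operatorname{dist}(x,\partial\Omega)+\Xi.
$$

The contribution of $u$ and of the plateaus to $\mathscr DU$ is a combination of fixed Lipschitz functions, and it equals $c_ik/l$ at $x_{ik}$. By Lemma 5, each ripple other than $\psi_{ik}$ is bounded by $C(\epsilon+|x-x_{ik}|)$. Hence
$$
[Gw]+\Big[w-F\Big(c_i\big(\tfrac kl+\delta\psi_{ik}\big)\Big)\Big]\le C\mathcal M(\epsilon+|x-x_{ik}|)+\Xi. \tag{2.11}
$$

**Step 4: the measured flux.** Green's formula gives
$$
-\int_{\partial\Omega}h_{ik}\,Nw=\int_\Omega\psi_{ik}\,w-(\partial_t+\omega)\int_\Omega\psi_{ik}\,Gw.
$$
Lemma 5 gives
$$
\epsilon^{-d}\int_\Omega|\psi_{ik}|(\epsilon+|x-x_{ik}|)\,dx\le C\epsilon\log(1/\epsilon).
$$
Use (2.11), Minkowski's inequality and $\|\rho_\beta(\partial_t+\omega)\|\le\beta$. They show that $(SNw)_i$ differs in norm by at most $C\epsilon\log(1/\epsilon)\mathcal M+C_\epsilon\|\nu\|$ from
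$$
\rho_\beta\,\frac{\epsilon^{-d}}{l\delta\vartheta}\sum_k\int_\Omega\psi_{ik}\,F\Big(c_i\big(\tfrac kl+\delta\psi_{ik}\big)\Big)dx.
$$
The function $s\mapsto sF(a(k/l+\delta s))$ vanishes at zero and has Lipschitz constant at most $5\Lambda|a|$ on $[-2,2]$. By the $L^1$ convergence in Lemma 5, the last display differs in norm from $\rho_\beta\tilde F(c_i)$ by $o(1)\|c\|$ as $\epsilon\to0$, uniformly in $F$. Fixing $\epsilon$ small and using Step 1 proves (2.9). ∎

## 3. Controller Design

Section 3.1 provides two approximation tools. Section 3.2 designs a controller that has access to the reaction term. Section 3.3 combines it with the observer and the probes.

### 3.1. Preliminaries

Let $\mathbb X$ be the $L^2$ space of a $\sigma$-finite measure, with $F$ acting pointwise. Finite direct sums of such spaces, and $\mathbb R^n$, are included. We call $\mathcal G\in\mathcal B$ on $\mathbb X$ *absolutely stable* if there is a constant $C$ such that
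$$
\|v\|\le C\|v-F(\mathcal Gv)\|\qquad\text{for all }F\in\mathcal F_\Lambda\text{ and all signals }v. \tag{3.1}
$$
This property is open in $\mathcal B$. Indeed, if $\|\mathcal G'-\mathcal G\|\le1/(2C\Lambda)$, then $\mathcal G'$ satisfies (3.1) with constant $2C$.

**Lemma 7.** *Every $T\in\mathcal K$ is a norm limit of filters. Their input and output vectors can be taken from prescribed dense subspaces.*

*Proof.* The map $\lambda\mapsto1-2/(\lambda+\omega+1)$ sends $\mathbb C_\omega\cup\{\infty\}$ onto the closed unit disc. It turns $T$ into a continuous function on the disc, analytic inside, with compact values. The Fejér means of its Taylor series converge uniformly. They are polynomials in $(\lambda+\omega+1)^{-1}$ with real compact coefficients, and their constant terms tend to $T(\infty)=0$. Drop those terms, and approximate the remaining coefficients by finite-rank operators. ∎

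### 3.2. Full-Information Feedback Control

The linear part of the predictor has inputs $\hat w$ in $H$ and $\Phi$ in $E_+$. It is defined by
$$
\begin{cases}
q=\mu(\Phi-\mu\mathcal I_\mu\Phi),\qquad q_0=\hat w-\mu\mathcal T_\mu\Phi,\\
b=O_1^\top q+O_3^\top q_0,\qquad Z=\mathcal I_0b,\\
u=\mathcal T_0(O_2^\top q+O_4^\top q_0).
\end{cases}\tag{3.2}
$$
Here $Z(t,\theta)$ is the state planned at time $t$ for time $t+\theta$, and $\mu\mathcal I_\mu\Phi$ is the forecast of the reaction. The signal $q$ is the rate at which this forecast is revised, and $q_0$ is its error at the present time. Both are answered by a null control over the next unit of time. Ideally, $\Phi=F(Z)$.

**Theorem 8.** *Fix a sufficiently large $\mu$. For all $F\in\mathcal F_\Lambda$ and all signals $\hat w,\Phi$, put $\tilde z=G\hat w+Pu$ and*
$$
\nu_2=\|\hat w-F(\tilde z)\|+\|\Phi-F(Z)\|.
$$
*Then $\|\hat w\|+\|\Phi\|\le C\nu_2$.*

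*Proof.* Transposing the transfer functions in (2.7) gives
$$
\mathcal T_0O_1^\top=G\mathcal T_0+P\mathcal T_0O_2^\top,\qquad\mathcal T_0O_3^\top=G+P\mathcal T_0O_4^\top.
$$
By (2.6), $\mathcal T_0q=\mu\mathcal T_\mu\Phi$, so $\mathcal T_0q+q_0=\hat w$. Therefore $\mathcal T_0b=G\hat w+Pu=\tilde z$.

For almost every target time $t'$ and point $x$, consider
$$
t\longmapsto Z(t,t'-t,x)=\int_{t'-1}^tb(s,t'-s,x)\,ds,\qquad t'-1\le t\le t'.
$$
This function is absolutely continuous. It vanishes at $t=t'-1$ and equals $\tilde z(t',x)$ at $t=t'$. Its composition with $F$ is also absolutely continuous and vanishes at $t'-1$. Denote the derivative of the composition by $b_F(t,t'-t,x)$. Then
$$
|b_F|\le\Lambda|b|\quad\text{pointwise},\qquad F(Z)=\mathcal I_0b_F,\qquad F(\tilde z)=\mathcal T_0b_F.
$$

Write $\Phi=F(Z)+\nu$. The identities (2.6) give
$$
q=\mu\mathcal I_\mu b_F+\mu(1-\mu\mathcal I_\mu)\nu,\qquad
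q_0=\hat w-F(\tilde z)+\mathcal T_\mu b_F-\mu\mathcal T_\mu\nu.
$$
By (2.5) and $|O_1^\top|\le1/(8\Lambda)$,
$$
\|b\|\le\big(\tfrac14+C\mu^{-1/2}\big)\|b\|+C_\mu\nu_2,
$$
where $C$ is independent of $\mu$. For large $\mu$ this yields $\|b\|\le2C_\mu\nu_2$. Hence $\|Z\|+\|\tilde z\|\le C\nu_2$, and the claim follows from the definition of $\nu_2$. ∎

**Remark 1.** The bound $|b_F|\le\Lambda|b|$ holds point by point, so it survives the weight $\sigma$. This is where a local reaction term differs from a general Lipschitz operator on $L^2(\Omega)$.

### 3.3. Output Feedback Control

Fix $\mu$ so that Theorems 4 and 8 both hold. We first reduce the design to finitely many evaluations of $F$.

**Lemma 9.** *There exist $n\in\mathbb N$, filters $R_1:\mathbb R^n\to Y$, $R_2:Y\to\mathbb R^n$, $R_3:\mathbb R^n\to\mathbb R^n$, and a constant $C_1$, with the following properties. The output vectors of $R_1$ and the input vectors of $R_2$ lie in $C_c^\infty(\varGamma)$. For all $F\in\mathcal F_\Lambda$ and all signals $w,v$,*
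$$
\|w\|+\|v\|\le C_1\Big(\|w-F(Gw+PR_1v)\|+\|v-F(R_2Nw+R_3v)\|\Big). \tag{3.3}
$$

*Proof.* Let $\mathbb X=H\oplus E_-\oplus E_+$ and $V=(\hat w,\hat\Phi,\Phi)$. Together, (2.8) and (3.2) have the form
$$
u=K_1V,\qquad(\hat z,\hat Z,Z)=K_2N_\varGamma w+K_3V,
$$
with $K_1,K_2\in\mathcal B$. Every term of $K_3$ contains one of the factors $P$, $O_j\mathcal J_\mu$, $O_j\mathcal H_\mu$ or $\mathcal I_0O_j^\top$, with $j\in\{1,3\}$. Hence $K_3\in\mathcal K$.

We claim that
$$
\mathcal G(w,V)=(Gw+PK_1V,\ K_2N_\varGamma w+K_3V)
$$
is absolutely stable on $H\oplus\mathbb X$. Let $\nu_0=\|(w,V)-F(\mathcal G(w,V))\|$. Theorem 4 gives
$$
\|\hat w-w\|+\|\hat\Phi-\mathcal H_0w\|\le C\nu_0.
$$
Since $\tilde z-\bar z=G(\hat w-w)$, we also have $\|\hat w-F(\tilde z)\|\le C\nu_0$. Theorem 8 now gives $\|\hat w\|+\|\Phi\|\le C\nu_0$. It follows that $\|w\|+\|\hat\Phi\|\le C\nu_0$, which proves the claim.

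Let $\Pi'$ run through finite-rank orthogonal projections increasing to the identity of $L^2(\varGamma)$, and let $\beta\to\infty$. Since $P,N_\varGamma\in\mathcal K$, we have $P\rho_\beta\Pi'\to P$ on $L^2(\varGamma)$ and $\rho_\beta\Pi'N_\varGamma\to N_\varGamma$, both in norm. By openness, we may replace $K_1$ and $K_2$ by $\rho_\beta\Pi'K_1$ and $K_2\rho_\beta\Pi'$, which belong to $\mathcal K$.

By Lemma 7 and openness again, we may then replace all three $K_j$ by filters. We take their boundary vectors in $C_c^\infty(\varGamma)$, and their output vectors in $\mathbb X$ among the simple functions. These finitely many simple functions are combinations of the indicators of disjoint sets $M_1,\dots,M_n$ of finite positive measure.

Put $\iota v=\sum v_i\mathbf 1_{M_i}$. Since $F(0)=0$, we have $F(\iota v)=\iota F(v)$. Restricting (3.1) to $V=\iota v$ gives (3.3), with $R_1=K_1\iota$, $R_2=\iota^{-1}K_2$ and $R_3=\iota^{-1}K_3\iota$. ∎

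Next, the probes remove $F$ from the controller.

**Lemma 10.** *Let $d\ge2$. There is a filter $R:Y\to Y$, with input and output vectors in $C_c^\infty(\varGamma_1)$, such that $G+PRN$ is absolutely stable on $H$.*

*Proof.* Take the filters of Lemma 9, and let $\mathcal U$ be the span of the output vectors of $R_1$. For signals $w,v$, set
$$
u=R_1v,\qquad c=R_2Nw+R_3v.
$$
Filters are strictly proper. So $u$ and $c$ are locally $H^1$, vanish at $t=0$, and satisfy
$$
\mathcal M=\|w\|+\|u\|+\|\dot u\|+\|c\|+\|\dot c\|\le C_2(\|w\|+\|v\|).
$$
Choose $\eta>0$ with $C_1C_2(\Lambda+1)\eta\le\frac12$. Choose a nonempty open $\varGamma'\subset\varGamma_1\setminus\overline\varGamma$ whose surface measure satisfies $3\|P\|\sqrt{n|\varGamma'|}\le\eta$.

Apply Theorem 6, and now set $v=SNw$. The total boundary input is
$$
u+\sum_ic_i\gamma_i=RNw,\qquad R=R_1S+\sum_i\gamma_i\,(R_2+R_3S)_i.
$$
Let $z=(G+PRN)w$ and $\nu=w-F(z)$. By the choice of $\varGamma'$, $\|P\sum c_i\gamma_i\|\le\eta\mathcal M$. Therefore (3.3) and (2.9) give
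$$
\|w\|+\|v\|\le C_1\big(\|\nu\|+\Lambda\eta\mathcal M+\eta\mathcal M+C_\eta\|\nu\|\big)
\le\tfrac12(\|w\|+\|v\|)+C\|\nu\|.
$$
This proves (3.1). ∎

It remains to replace $Nw$ by the actual measurement and to include the initial state.

*Proof of Theorem 1.* **Step 1: the controller.** Let $g_1,\dots,g_m$ be a $Y$-orthonormal basis of the span of the input and output vectors of $R$. Define $\Pi:Y\to\mathbb R^m$ by $(\Pi h)_j=\int g_jh$. Then $R=\Pi^\top R_0\Pi$ for an $m\times m$ filter $R_0$.

From now on, $u$ is the vector of controls in (1.1). For zero initial state and $r=0$, the measurement is $y=\Pi Nw+\mathsf Du$. By (2.2),
$$
\mathsf D(\lambda)=\Pi\,\partial_{\mathbf n}\mathscr D\,\Pi^\top-(\lambda+\omega)\Pi N(\lambda)\mathscr D\Pi^\top=O(|\lambda|^{3/4}).
$$
Since $R_0(\lambda)=O(|\lambda|^{-1})$, we have $\mathsf DR_0\in\mathcal K$. By Lemma 7, there is a filter $R_4$ for which $\Theta=\mathsf DR_0-R_4$ has arbitrarily small norm. The controller is
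$$
u=R_0\tilde y,\qquad\tilde y=y-R_4\tilde y. \tag{3.4}
$$
Taking $\xi$ to be the joint state of $R_0$ and $R_4$ puts it in the form (1.3).

With $w$ regarded as an external input, (3.4) gives $\tilde y=\Pi Nw+\Theta\tilde y$. Thus $z=\mathcal G_*w$, where
$$
\mathcal G_*=G+P\Pi^\top R_0(1-\Theta)^{-1}\Pi N.
$$
By Lemma 10 and openness, we can fix $R_4$ so that $\|\Theta\|<1$ and $\mathcal G_*$ is absolutely stable. No choice made so far depends on $f$.

**Step 2: well-posedness.** Put $p=z-\mathscr D\Pi^\top\mathbf C\xi$. The closed loop becomes
$$
\begin{cases}
\dot\xi=\mathbf A\xi+\mathbf B\big(\Pi\partial_{\mathbf n}p+\Pi\,\partial_{\mathbf n}\mathscr D\,\Pi^\top\mathbf C\xi+r_2\big),\\
\dot p=-(\mathscr A+\omega)p-\mathscr D\Pi^\top\mathbf C(\dot\xi+\omega\xi)+F(z)+r_1.
\end{cases}\tag{3.5}
$$
Substitute the first equation into the second. For $X=(p,\xi)$ we obtain
$$
\dot X=\mathbb AX+(F(z),0)+\mathbb Br,
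$$
with $\mathbb B$ bounded. By the trace inequality of Section 2.1, $\mathbb A$ is a perturbation of $\operatorname{diag}(-\mathscr A-\omega,0)$ with relative bound zero. It therefore generates an analytic semigroup on $H\times\mathbb R^{n_c}$ and has compact resolvent [20, Section 3.2]. The nonlinear term is globally Lipschitz, so there is a unique global mild solution [20, Section 6.1].

**Step 3: stability of the linear part.** Suppose that $\mathbb AX=\lambda X$ with $\lambda\in\mathbb C_\omega$. Then $z=P(\lambda)\Pi^\top u$ and $y=\mathsf D(\lambda)u$. The state matrices of $R_0$ and $R_4$ have no eigenvalue in $\mathbb C_\omega$, so their states are determined linearly by $\tilde y$. It follows that $\tilde y=\Theta(\lambda)\tilde y$. Hence $\tilde y=0$, and so $X=0$.

By analyticity and compactness of the resolvent, $|e^{t\mathbb A}|\le Ce^{-\omega't}$ for some $\omega'>\omega$. The same calculation with a forcing term $(w,0)$ shows that the transfer function from $w$ to $z$ is $\mathcal G_*$.

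**Step 4: the nonlinear estimate.** Let $w=F(z)$. Duhamel's formula gives
$$
z=\mathcal G_*w+z_*,\qquad\|z_*\|\le C(|X(0)|+\|r\|).
$$
Absolute stability yields
$$
\|w\|\le C\|F(z)-F(z-z_*)\|\le C(|X(0)|+\|r\|).
$$
Take $\tau=t$, and apply the Cauchy–Schwarz inequality in Duhamel's formula. We obtain
$$
e^{\omega t}|X(t)|\le C(|X(0)|+\|w\|+\|r\|)\le C(|X(0)|+\|r\|).
$$
The norms of $X$ and $(z,\xi)$ are equivalent, so this is (1.4). ∎

## 4. Illustrative Examples

### 4.1. Decentralized control of reaction–diffusion systems

**Corollary 11.** *Let $d\ge2$ and $J\in\mathbb N$. Let $z$ take values in $\mathbb R^J$ in (1.1), and let $f:\mathbb R^J\to\mathbb R^J$ satisfy $f(0)=0$ and be $L$-Lipschitz in the Euclidean norm. Attach a separate copy of the controller constructed for Theorem 1 to each component of $z$. Then (1.4) holds, with $M$ independent of $J$ and $f$.*

*Proof.* Let every linear operator act componentwise. This leaves its norm between Hilbert spaces unchanged, and the bound $[Gg]\le\mathscr A^{-1}[g]$ remains valid. The preceding proofs use $F$ only in the following ways:

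- its pointwise Lipschitz bound, together with $F(0)=0$;
- its commutation with delays and with $\iota$;
- the bound on its derivative along an absolutely continuous curve;
- the identity (2.10) along the line through $a$.

All of these hold for $a\in\mathbb R^J$ with the same constants. ∎

The component controllers exchange no information, and none of them knows the number of species or their coupling.

### 4.2. Necessity of some conditions

**Proposition 12.**

*(i) Let $\Omega=(0,1)$, $\varGamma_1=\{1\}$ and $L\ge9\pi^2/4$. For every controller (1.3), there is a linear $f\in\mathcal F_L$ for which the undisturbed closed loop has a nonzero equilibrium.*

*(ii) In any dimension, there is a bounded linear operator on $L^2(\Omega)$ such that, when it replaces $f(z)$ in (1.1), no boundary control stabilizes the equation.*

*Proof.* (i) We may take $m=1$, $u=z(1,t)$ and $y=z_x(1,t)$. The equation $\mathbf A\xi+\mathbf By=0$ has one more unknown than it has rows, so it has a solution $(\xi,y)\ne0$. Put $u=\mathbf C\xi$.

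The function $k\mapsto y\sin k-uk\cos k$ takes the values $y$ and $-y$ at $\pi/2$ and $3\pi/2$. It therefore vanishes at some $k$ in this interval. Then $(u,y)=a(\sin k,k\cos k)$ for some real $a$. The pair $(a\sin kx,\xi)$ is a nonzero equilibrium for $f(z)=k^2z$.

(ii) This is an instance of the obstruction found in [11]. Take $\phi\in C_c^\infty(\Omega)$ with $|\phi|_H=1$, and the operator $z\mapsto\langle z,\phi-\Delta\phi\rangle\phi$. For $r=0$ and any boundary input,
$$
\frac d{dt}\langle z,\phi\rangle=\langle z,\phi\rangle.\qquad∎
$$

## 5. Conclusion

On a smooth bounded connected domain of dimension at least two, one finite-dimensional linear time-invariant controller globally stabilizes all equations $\partial_tz=\Delta z+f(z)$ with $f\in\mathcal F_L$, at any prescribed rate. It acts and measures on an arbitrary open piece of the boundary. The proof rests on the fact that the same function $f$ acts at every point and every time. The plant's response near the boundary can therefore supply the values of $f$ needed to estimate and predict the interior.

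Two questions remain.

1. The theorem is an existence result. The number of probes, the controller order and the constant $M$ may be very large, and we give neither bounds nor simulations. How must these quantities grow with $L$?
2. Our controller is dynamic. Can a static linear state feedback, of the kind proposed in [17], stabilize all of $\mathcal F_L$ for arbitrary $L$?
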